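# The Complexity of Implicit Bias in ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Once gradient flow has fitted the training labels with a homogeneous network, it converges in direction to a KKT point of a margin maximization problem. We determine the complexity of finding such a point. For ReLU networks with one hidden layer of any fixed width $k\ge4$, the problem is PLS-complete, even when a network that fits the data is supplied and the KKT conditions need only hold to a constant tolerance. We also show that predicting the label that the limit of gradient flow gives to a test input is PSPACE-hard, and that reaching the limit can require exponentially many changes of activation pattern.

## 1 Introduction

This paper asks whether the solutions favored by gradient flow can be computed efficiently. For linear classifiers they can: training converges in direction to the maximum margin separator [19], which solves a convex program. For homogeneous networks, the limit is a KKT point of a nonconvex margin problem [10, 13]. This characterization underlies much of the theory of implicit bias [20], but explicit descriptions of the limit have required special data [7, 15]. To our knowledge, the complexity of finding a KKT point for general data has remained open.

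Classical hardness results for training [2] do not answer the question. They concern fitting the data or finding a global optimum. Here the data have already been fitted, any KKT point will do, and one always exists. A natural guess is that the problem lies in $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$, the class that captures KKT points of smooth functions on a box [5, 6].

Our main result is that it is complete for PLS, the class of all polynomial local search problems [11]. It therefore lies outside CLS unless $\mathrm{PLS}\subseteq\mathrm{PPAD}$. Four fully connected hidden units suffice, with both layers trained and no requirement on the margin attained. The reduction also controls the connected components of the set of networks that fit the data. This yields PSPACE-hardness for the particular KKT point that gradient flow selects, and an unconditional exponential lower bound on the number of activation changes.

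## 2 Clause Programs

We begin with a simpler problem that involves no networks. It contains the combinatorial part of the reduction, and Section 3 realizes it with training data.

**SP (Sink Problem)** A *state* is a string $v\in\{\pm1\}^n$. Some designated bits encode its *level* $t(v)\in\{0,\dots,2^n-1\}$. Boolean circuits specify which states are *valid* and a successor map $S$, with $t(S(v))=t(v)+1$ for valid $v$. Given a valid state $v^\circ$ of level 0, find a **sink**, that is, a valid $v$ for which $S(v)$ is invalid.

The **sink of** a valid state is the sink reached from it by iterating $S$. The SP is PLS-hard (Appendix A).

**CP (Clause Program)** Maximize $c\cdot z$ subject to finitely many **clauses** $\max(\ell(z),\ell'(z))\ge0$, whose **literals** $\ell,\ell'$ are rational affine functions. A linear inequality is a clause with $\ell=\ell'$. We require the clauses to include upper and lower bounds on every variable.

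A literal is **binding** at a feasible point if both it and its clause have value zero. A feasible point is **stationary** if no direction $d$ satisfies $c\cdot d>0$ and $\nabla\ell\cdot d\ge0$ for every binding literal $\ell$. Stationarity is weaker than local optimality: where both literals of a clause vanish, $d$ must respect both. The reduction must therefore avoid creating false solutions at such corners.

We use a clock $\tau\in[-1,2^n+1]$ and two registers $\alpha,\beta\in[-1,1]^n$. For a valid state $v$ of even level, the **cell** $C_v$ consists of the points $(\tau,\alpha,\beta)$ in this box with

$$v_i\alpha_i\ge\tfrac12,\qquad \tau\ge t(v)-\tfrac18,\qquad S(v)_i\,\beta_i\ge4(\tau-t(v))-3\qquad(1\le i\le n).\tag{1}$$

For odd levels, exchange $\alpha$ and $\beta$. Thus one register holds $v$ while the advancing clock pushes the other toward $S(v)$.

**Theorem 1** *From an SP one can construct in polynomial time a CP whose variables include $(\tau,\alpha,\beta)$, and a feasible point with $\tau=0$ that projects into $C_{v^\circ}$, with the following properties.*

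1. *Every feasible point projects into a cell. The cells met by one connected component of the feasible set all have the same sink.*
2. *Every stationary point projects into the cell of a sink $v$. It has $\tau=t(v)+1$, and the register that does not hold $v$ equals $S(v)$.*

Proofs are deferred to the appendices.

## 3 Margin Problems

**ReLU Network** A network of width $k$ has parameters $\theta=(a_j,w_j)_{j=1}^k$ and computes $f_\theta(x)=\sum_j a_j\sigma(w_j\cdot x)$, where $\sigma(r)=\max(r,0)$. Given rational inputs $x_i$ with labels $y_i\in\{\pm1\}$, its margins are $q_i(\theta)=y_if_\theta(x_i)$. Let $\Omega$ be the open cone on which all margins are positive. Unmarked norms are Euclidean.

**MP (Margin Problem)** Minimize $\frac12\|\theta\|^2$ subject to $q_i(\theta)\ge1$ for all $i$.

For slopes $s\in[0,1]^k$, replace each gate by its linear minorant $r\mapsto s_jr$, and define

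$$h_i^s(\theta)=\nabla_\theta\Big(y_i\sum_j s_j\,a_j\,w_j\cdot x_i\Big).$$

Call $s$ **admissible** for example $i$ at tolerance $\epsilon$ if $s_j=1$ whenever $\|\theta\|\,w_j\cdot x_i>\epsilon$, and $s_j=0$ whenever $\|\theta\|\,w_j\cdot x_i<-\epsilon$. A feasible $\theta$ is an **$\epsilon$-KKT point** if there are admissible slopes $s^{(i)}$ and multipliers $\lambda_i\ge0$ such that

$$\Big\|\theta-\sum_i\lambda_ih_i^{s^{(i)}}(\theta)\Big\|\le\epsilon\|\theta\|,\qquad \lambda_i=0\ \text{ whenever }q_i(\theta)>1+\epsilon.\tag{2}$$

Every KKT point in the usual sense of Clarke subgradients [13] satisfies (2) with $\epsilon=0$.

**KP (KKT Point Problem)** Given data, a rational feasible point $\theta^\circ$ of the MP, and a rational $\epsilon\in(0,1)$ written in binary, find an $\epsilon$-KKT point.

Any KKT point is an acceptable answer, however small its normalized margin. We must therefore control all of $\Omega$. The first step is a set of examples that determines the network on a $k$-dimensional subspace.

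Fix $k\ge4$ and signs $o\in\{\pm1\}^k$, of which $\lceil k/2\rceil$ are positive, with $o_1=o_2=1$ and $o_3=o_4=-1$. Write $g_j=a_jw_j$ and $f^\circ(\xi)=\sum_jo_j\sigma(o_j\xi_j)$. Constants in $O(\cdot)$ depend only on $k$.

**Lemma 2 (Rigidity)** *For every sufficiently small rational $\eta>0$ there is a set of $O(1)$ examples $(\xi,y)$ in $\mathbb R^k$, called the $\eta$-frame, with $\|\xi\|=O(1)$ and $2\eta\le yf^\circ(\xi)\le k\eta$, such that the following holds. Every width-$k$ network that classifies the frame correctly satisfies, for some $\gamma>0$ and after a permutation of its units,*

$$\operatorname{sign}a_j=o_j,\qquad g_j=\gamma\,(e_j+O(\eta))\qquad(1\le j\le k).$$

The weights on additional input coordinates can then serve as the variables of a clause program.

**Lemma 3 (Embedding)** *From a CP and a rational feasible point $z^\circ$, one can construct in polynomial time a width-$k$ MP and a feasible point $\theta^\circ$, as follows. There is a continuous, polynomial-time computable map $\theta\mapsto z(\theta)$ on $\Omega$, with $z(\theta^\circ)=z^\circ$. Each $\theta\in\Omega$ has a nonempty set of* **roundings**, *which are feasible points of the CP within $\ell_\infty$-distance $1/8$ of $z(\theta)$. The point $z^\circ$ is a rounding of $\theta^\circ$. Moreover:*

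1. *The roundings of one connected component of $\Omega$ lie in one connected component of the feasible set.*
2. *Every rounding of a $\frac14$-KKT point is stationary.*
3. *For each variable $z_m$ one can construct an input $x$ such that $f_\theta(x)$ has the sign of $\hat z_m$ for every rounding $\hat z$ of $\theta$ with $|\hat z_m|\ge\frac12$.*
4. *For each clause there is a training input $x$ such that $w_1\cdot x$ has the sign of $\ell'(\hat z)-\ell(\hat z)$ whenever this difference has magnitude at least 1. The numbering of the units is constant on each component of $\Omega$.*

Together with Theorem 1, this gives the main result.

**Theorem 4 (KKT Complexity)** *The KP is PLS-complete. It belongs to PLS for arbitrary width and tolerance, and it is PLS-hard for every fixed width $k\ge4$ with $\epsilon=\frac14$.*

### 3.1 Gradient Flow

Let $L(\theta)=\sum_ie^{-q_i(\theta)}$. A **gradient flow** is an absolutely continuous solution of $\dot\theta\in-\partial L(\theta)$, where $\partial$ is the Clarke subdifferential.

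**Fact 5 (Lyu and Li [13])** *Along a gradient flow with $L(\theta(0))<1$, the loss is nonincreasing, and every limit point of $\theta(t)/\|\theta(t)\|$ as $t\to\infty$ is a positive multiple of a KKT point of the MP.*

**Theorem 6 (Prediction)** *Fix $k\ge4$ and a language in PSPACE. There is a polynomial-time map from strings to data, an initialization $\theta^\circ$ with $L(\theta^\circ)<1$, and a test input $x^*$, with the following property. Every limiting direction $\bar\theta$ of every gradient flow from $\theta^\circ$ has $f_{\bar\theta}(x^*)>0$ if the string is in the language, and $f_{\bar\theta}(x^*)<0$ otherwise.*

Unless $\mathrm{NP}=\mathrm{PSPACE}$, no strengthening of the KKT conditions that is checkable in polynomial time can always certify what the trained network predicts. This holds even for conditions that refer to the initialization. The next bound needs no complexity assumption.

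**Theorem 7 (Activation Changes)** *For fixed $k\ge4$ and every $n\ge2$, there are data and a feasible $\theta^\circ$, of total bit size polynomial in $n$, with the following property. Along every continuous path in $\Omega$ from $\theta^\circ$ to a $\frac14$-KKT point, some unit changes its activation on some example at least $2^{n-1}-1$ times.*

## 4 Related Work

Lyu and Li [13] proved that limiting directions are KKT points, and Ji and Telgarsky [10] proved that the direction converges. These points need not be locally optimal [21], so hardness of local optimality would not imply Theorem 4. The KKT conditions are also used directly, for example to reconstruct training data [8].

The closest complexity results are those of Fearnley, Goldberg, Hollender and Savani, who proved CLS-completeness of KKT points for smooth functions given by circuits [5] and for quadratic programs [6]. Hollender and Zampetakis [9] proved PLS-completeness of unconstrained stationary points for bounded functions given by circuits. For learning objectives, hardness is known for local optima in contrastive learning [22] and for testing stationarity at a given point [23]. Chatziafratis, Roughgarden and Wang [3] showed that online gradient descent on a designed sequence of examples can simulate space-bounded computation. Theorem 6 concerns the limit of the full-batch flow, and involves neither a step size nor an ordering of examples.

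Several ingredients have precedents. Forcing hidden units into position with data goes back to Blum and Rivest [2] and is developed further in [1]. In Appendix A each gate is rewarded for its own output, so that first-order conditions reproduce the forward pass. Schuurmans and Zinkevich [18] use such self-interested gates to relate KKT points to Nash equilibria, and [6] evaluates circuits through penalties. Alternating between two copies of a circuit is standard in PLS reductions, as is the passage to PSPACE-hardness for the solution reached from a given start [14]. Encoding computation in the connectivity of a feasible region comes from motion planning [16].

## 5 Conclusion

The KKT points that describe implicit bias are as hard to find as arbitrary local optima, already for four ReLUs. Predicting the one that gradient flow selects is PSPACE-hard. These are worst-case results. The constructed data have exponentially small normalized margin, Theorems 6 and 7 use a designed initialization, and Lemma 2 relies on there being no spare units. Width three, and widths exceeding the number of examples, remain open.

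## A Proofs for Section 2 (Clause Programs)

**Fact 8** *The SP is PLS-hard.*

**Proof:** Take a PLS maximization problem with nonnegative integer values. A state is a pair $(t,r)$, with enough bits for $t$ to exceed every value. It is valid if $r$ is a feasible solution of value at least $t$. Set $S(t,r)=(t+1,r')$, where $r'$ is an improving neighbor of $r$ if one exists, and $r'=r$ otherwise. If $(t,r)$ is valid and $r$ can be improved, then $S(t,r)$ is valid. Hence every sink contains a local optimum. ■

**Lemma 9** *Every point of $C_v$ has $t(v)-\frac18\le\tau\le t(v)+1$. Two distinct cells intersect only if one state is the successor of the other.*

**Proof:** The upper bound follows from the last inequality of (1) and the bounds on the registers. Distinct cells of equal parity are disjoint by the first inequality. Intersecting cells therefore have consecutive levels, say $t(v')=t(v)+1$, and by symmetry we may take $t(v)$ even. At a common point $\tau\ge t(v)+\frac78$, so $S(v)_i\beta_i\ge\frac12$ for all $i$. Also $v'_i\beta_i\ge\frac12$, so $v'=S(v)$. ■

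**Proof (of Theorem 1):** *The circuit.* Each gate below is a minimum of terms $\max(\ell,\ell')$. The forms $\ell,\ell'$ are affine in $(\tau,\alpha,\beta)$ and the earlier gates, with nonnegative coefficients on those gates.

Start with the gates $\min(1,\max(0,\pm4\alpha_i))$. Call $\alpha$ *locked* if all $|\alpha_i|\ge\frac12$. In that case these gates are the indicators $[v_i=\pm1]$ for $v=\operatorname{sign}\alpha$. By De Morgan's laws, polynomially many further min and max gates compute $[S(v)_i=\pm1]$ and $[v\text{ is valid and of even level}]$. Both $t(v)$ and $-t(v)$ are affine in the bit indicators with nonnegative coefficients. Define a final gate $u_\alpha$ as the minimum of

$$\max(\alpha_i-\tfrac12,\,-\alpha_i-\tfrac12),\qquad [v\text{ is valid and of even level}]-\tfrac12,\qquad \tau-t(v)+\tfrac18,$$

$$\pm\beta_i+3\,[S(v)_i=\mp1]-4(\tau-t(v))+3,$$

over all $i$ and both signs.

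If $\alpha$ is not locked, then $u_\alpha<0$. If it is locked, then in each pair of terms on the second line, the one whose indicator is 1 exceeds the other by at least 1. Consequently $u_\alpha\ge0$ exactly on the cells of even level. On such a cell, a term that vanishes is a tight inequality of (1). Define $u_\beta$ symmetrically for odd levels.

*The program.* Number the gates $1,\dots,G$ in order of evaluation and give gate $g$ a variable $u_g$. For each of its terms impose $\max(\ell-u_g,\ell'-u_g)\ge0$. Add the *output clause* $\max(u_\alpha,u_\beta)\ge0$ and the box for $(\tau,\alpha,\beta)$.

Choose an integer $B$ greater than $2^n+4$ times the $\ell_1$-norm of the coefficients of every form, including its constant. Impose $|u_g|\le B^g$. Every form of gate $g$ then has magnitude strictly less than $B^g$. The objective is

$$\tau+\frac1{2GB^G}\sum_gu_g.$$

Evaluating the circuit at $(0,v^\circ,0)$ gives the required feasible point.

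*Part (1).* By induction and monotonicity, at a feasible point each $u_g$ is at most its circuit value. The output clause thus places $(\tau,\alpha,\beta)$ in a cell. There are finitely many cells, they are closed, and intersecting cells have the same sink by Lemma 9. The claim follows.

*Part (2).* Consider a stationary point. Suppose some $u_g$ is smaller than all terms of its gate. Then increasing $u_g$ alone improves the objective and decreases no binding literal, a contradiction. So every $u_g$ equals its circuit value, and no bound on a gate variable is tight.

Take any direction in $(\tau,\alpha,\beta)$ with $d_\tau>0$ and all entries at most $4d_\tau$ in magnitude. Extend it to the gates in order, letting $d_{u_g}$ be the least derivative of a form $\ell$ for which the literal $\ell-u_g$ of gate $g$ is binding. This respects all gate clauses. By induction $|d_{u_g}|\le B^gd_\tau$, so the objective has derivative at least $d_\tau/2$. If a register is locked, its indicator gates have derivative zero: only constant forms bind in the first layer, and zero derivatives propagate. It remains to respect the box for $(\tau,\alpha,\beta)$ and the output clause.

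Let $C_v$ be the cell of lowest level containing the point, and assume by symmetry that its level $t$ is even. By Lemma 9, the only other cell that can contain the point is $C_{S(v)}$.

Suppose $\tau<t+1$, and take the direction toward $(t+1,\alpha,S(v))$. By (1), $|d_{\beta_i}|=1-S(v)_i\beta_i\le4d_\tau$. The target lies in the box and in $C_v$. It also lies in $C_{S(v)}$ if $S(v)$ is valid. So every tight inequality of every cell containing the point has nonnegative derivative. Thus $d_{u_\alpha}\ge0$ if $u_\alpha=0$, and $d_{u_\beta}\ge0$ if $u_\beta=0$. This contradicts stationarity.

Hence $\tau=t+1$ and $\beta=S(v)$. If $S(v)$ were valid, we would have $u_\beta=\frac18$, and the output clause would be slack. The extension of $(d_\tau,d_\alpha,d_\beta)=(1,0,0)$ would again contradict stationarity. Therefore $v$ is a sink. ■

## B Rigidity

Call $R\subseteq[k]$ **mixed** if $o$ takes both signs on $R$, and let $\mathbf 1_R$ be its indicator vector. For mixed $R$, the conditions

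$$\mathbf 1_R\cdot p=0,\qquad o_jp_j>0\ \ (j\in R),\qquad o_jp_j<0\ \ (j\notin R)$$

define a nonempty open subset of $\mathbf 1_R^\perp$. Fix a set $P_R$ of $k2^k$ rational points in it, any $k-1$ of which are linearly independent. The **$\eta$-frame** consists of the points $p\pm\eta\mathbf 1_R$ with labels $\pm1$, for all mixed $R$ and $p\in P_R$. For small $\eta$, the function $f^\circ$ takes the values $\pm\eta|R|$ on them.

**Proof (of Lemma 2):** Let $f$ classify the frame correctly, and discard units with $a_j=0$. Let $U_+$ and $U_-$ be the units with positive and negative output weight. Call a set $T$ of units mixed if it meets both, and write $g_T=\sum_{j\in T}g_j$. Where the active set is $T$, we have $f(\xi)=g_T\cdot\xi$.

*Step 1: matching hyperplanes with sets of units.* Fix $p\in P_R$ and consider the segment from $p-\eta\mathbf 1_R$ to $p+\eta\mathbf 1_R$. We claim that some mixed $T$ has $g_T\cdot\mathbf 1_R>0$ and $g_T\cdot\xi=0$ at a point of this segment.

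Examine the active sets immediately before the first zero of $f$ and immediately after its last zero. If either is mixed, it serves as $T$. Otherwise the first lies in $U_-$ and the second in $U_+$. Terms of one sign cannot cancel, so each of these units vanishes at the corresponding zero, and its $g_j$ has positive slope along the segment. Taking one unit from each set proves the claim.

By the pigeonhole principle, the same $T$ works for $k-1$ points of $P_R$. Put $\gamma_T=g_T\cdot\mathbf 1_R/|R|>0$. These points span $\mathbf 1_R^\perp$ and satisfy $|g_T\cdot p|\le\eta|R|\gamma_T$. Therefore

$$g_T=\gamma_T(\mathbf 1_R+O(\eta)).\tag{3}$$

For small $\eta$, different sets $R$ require different sets $T$. The network has $(2^{|U_+|}-1)(2^{|U_-|}-1)$ mixed sets. This number is largest exactly when the two sizes are $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$, and it then equals the number of mixed $R$. Hence no unit was discarded, $|U_\pm|\ge2$, and (3) defines a bijection $T\mapsto R(T)$. Write $U=U_+\cup U_-$ and $R_*=R(U)$.

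*Step 2: equal scales.* First suppose that both $T$ and $T'=U\setminus T$ are mixed. Normalize temporarily so that $1=\gamma_T\ge\gamma_{T'}$. The identity $g_U=g_T+g_{T'}$ gives

$$\gamma_U\mathbf 1_{R_*}=\mathbf 1_{R(T)}+\gamma_{T'}\mathbf 1_{R(T')}+O(\eta).$$

Thus $R(T)\subseteq R_*$ and $\gamma_U\ge1-O(\eta)$. The inclusion is strict by injectivity. A coordinate of $R_*\setminus R(T)$ then shows that $\gamma_{T'}$ and $\gamma_U$ are both $1+O(\eta)$. It follows that $R(T)$ and $R(T')$ partition $R_*$. From now on, normalize $\gamma_U=1$.

Every remaining mixed set other than $U$ is of the form $T=U_+\cup V_-$ or $T'=V_+\cup U_-$, with $\emptyset\ne V_\pm\subsetneq U_\pm$. Take one of each form and let $V=V_+\cup V_-$, which the previous paragraph covers. From $g_T+g_{T'}=g_U+g_V$ we obtain

$$\gamma_T\mathbf 1_{R(T)}+\gamma_{T'}\mathbf 1_{R(T')}=\mathbf 1_{R_*}+\mathbf 1_{R(V)}+O(\eta).$$

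Up to $O(\eta)$, the right side takes both values 1 and 2. This is impossible if either scale on the left is below $\frac13$. Hence $R(T)\cup R(T')=R_*$. Neither set equals $R_*$, so each has a coordinate outside the other, and both scales are at least $1-O(\eta)$.

If $R(T)$ and $R(T')$ were disjoint, one would equal $R(V)$, contradicting injectivity. They therefore overlap, so $\gamma_T+\gamma_{T'}\le2+O(\eta)$ and both scales are $1+O(\eta)$.

*Step 3: individual units.* Every $R(T)$ is contained in $R_*$, so $R_*=[k]$ by surjectivity. The set $U\setminus\{j\}$ is mixed, and

$$g_j=g_U-g_{U\setminus\{j\}}=\mathbf 1_{D_j}+O(\eta),\qquad D_j=[k]\setminus R(U\setminus\{j\})\ne\emptyset.$$

Summing over $j$ shows that the $k$ sets $D_j$ partition $[k]$. They are singletons, and after a permutation $g_j=e_j+O(\eta)$.

*Step 4: signs.* Let $J=\{j:\operatorname{sign}a_j=o_j\}$. Near $p\in P_R$, the active set is $A=(R\cap J)\cup(R^c\cap J^c)$. Since $f$ changes sign there, $\mathbf 1_A\cdot p=O(\eta)$. Only finitely many values of this inner product are possible, so for small $\eta$ it is zero. As $P_R$ spans $\mathbf 1_R^\perp$, we get $A=R$ or $A=\emptyset$. Taking $R=[k]$ gives $J=[k]$ or $J=\emptyset$. Taking $R=\{1,3\}$ excludes the latter. ■

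## C Embedding a Clause Program

We prove Lemma 3. Call a number **moderate** if its magnitude is at most $2^{\mathrm{poly}}$ in the size of the CP and $z^\circ$, independently of $\eta$. We use the standard facts that a feasible rational linear system has a solution of polynomial bit size, and that a finite optimum of a rational linear program has polynomial bit size [17, Chapter 10].

Parameters will be chosen in the order $\Lambda,\delta,\kappa,\eta$. Each requirement on $\eta$ asks only that $1/\eta$ exceed a moderate number, so all parameters have polynomial bit size.

### C.1 A Normal Form

Let $M$ contain an index $0$, an index for each variable, and an index for each clause. Introduce unknowns $\omega_1,\dots,\omega_k\in\mathbb R^M$. Write $\omega_R=\sum_{j\in R}\omega_j$, with abbreviations such as $\omega_{13}=\omega_1+\omega_3$. The functions $c,\ell,\ell'$ read only the variable coordinates of their arguments. Choose a moderate $Z$ with $Z-c\cdot z\ge10k$ on the feasible set, and impose:

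- **(N1)** For every $m$: $\ \omega_{13,m}=\omega_{14,m}=0$, and $\omega_{13j,m}=0$ for all $j>4$.
- **(N2)** For $m=0$ and every variable index $m$: $\ \omega_{134,m}=0$.
- **(N3)** $\omega_{23,0}=Z-c\cdot\omega_{23}$.
- **(N4)** For every clause $m$ with literals $\ell,\ell'$: $\ \omega_{23,m}=\ell(\omega_{23})$ and $\omega_{123,m}=\ell'(\omega_{123})$.
- **(N5)** For every clause $m$: $\ \max(\omega_{23,m},\omega_{123,m})\ge0$.

By (N1) and (N2), only $\omega_2$ can be nonzero on coordinate 0 and on the variable coordinates. Call its variable coordinates $z$. On a clause coordinate, (N1) and (N4) give

$$\omega_{1,m}=-\omega_{3,m}=-\omega_{4,m}=\ell'(z)-\ell(z),\qquad\omega_{2,m}=\ell'(z),\qquad\omega_{j,m}=0\ \ (j>4).$$

The solutions of (N1)–(N4) are thus $\omega=E(z)$ for an injective affine map $E$. On them, (N5) restates the clauses of the CP, with the same literal values.

Split each equation into two inequalities. Each has the form $\varphi\cdot\omega_R+b\ge0$ for a single mixed set $R$. The *literals of the normal form* are these left sides and the two arguments of each maximum in (N5). Let $\Lambda$ be a sufficiently large constant multiple of a moderate upper bound on $1+\|E(z)\|_\infty$ over feasible $z$.

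Given $\omega$ with $\|\omega\|_\infty\le4\Lambda$, call $\hat\omega$ a **rounding** if $\|\hat\omega-\omega\|_\infty\le\frac18$ and, for every literal $\psi$ of the normal form,

$$\psi(\omega)\ge-\delta\ \Rightarrow\ \psi(\hat\omega)\ge0,\qquad \psi(\omega)\le\delta\ \Rightarrow\ \psi(\hat\omega)\le0.\tag{4}$$

A rounding always exists for a suitable $\delta\le\frac18$ with $1/\delta$ moderate. Indeed, combine the conclusions required by (4) with a cube of the grid of mesh $\frac18$ that contains $\omega$. This linear system has polynomial bit size, uniformly in $\omega$. Its least possible maximum violation is therefore zero or at least $2^{-\mathrm{poly}}$. Since $\omega$ violates it by at most $\delta$, it is feasible when $\delta$ is below that bound.

We also take $\delta$ below the magnitude of every nonzero literal value at $E(z^\circ)$. Then $E(z^\circ)$ is a rounding of itself.

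### C.2 The Data

For $\xi\in\mathbb R^k$ and $\varphi\in\mathbb R^M$, define the input

$$X(\xi,\varphi)=\big(\xi,\ \varphi_0,\ (\varphi_m/\eta)_{m\ne0}\big).$$

Fix a constant $\eta_1$ for which the error in Lemma 2 is at most $\frac14$ in each coordinate. Fix also a point $p_R\in P_R$ for each mixed $R$. Let $p_*$ have first three coordinates $(0,1,-1)$ and remaining coordinates $-o_j$. There are four kinds of examples.

1. *Frame examples:* $X(\xi,0)$ for $\xi$ in the $\eta$-frame, with its label.
2. *Guards:* $X(\xi,\xi_1e_m/\Lambda)$ for each $m\in M$ and each $\xi$ in the $\eta_1$-frame, with its label.
3. *Linear examples:* $X\big(p_R+\kappa(b+\delta/4)\mathbf 1_R/|R|,\ \kappa\varphi\big)$ for each inequality $\varphi\cdot\omega_R+b\ge0$, with label $+1$.
4. *Clause examples:* $X\big(p_*+\kappa\delta e_2/4,\ \kappa e_m\big)$ for each clause $m$, with label $+1$.

Let $\theta\in\Omega$. Apply Lemma 2 to the frame examples and number the units accordingly. This numbering is determined by the largest of the first $k$ coordinates of each $g_j$, so it is locally constant. We may take $\gamma$ to be the first coordinate of $g_1$. On the coordinates indexed by $M$, define

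$$\omega_{j,0}=g_{j,0}/\gamma,\qquad\omega_{j,m}=g_{j,m}/(\eta\gamma)\quad(m\ne0).$$

Let $z(\theta)$ be the variable coordinates of $\omega_2$. For $\|\xi\|=O(1)$,

$$g_j\cdot X(\xi,\varphi)/\gamma=\xi_j+\varphi\cdot\omega_j+O(\eta).\tag{5}$$

We first bound $\omega$. Apply Lemma 2 to the network $\xi\mapsto f_\theta(X(\xi,\xi_1e_m/\Lambda))$, which classifies the $\eta_1$-frame, and let $\gamma'$ be the resulting scale. Its vectors $g_j$ agree with the original ones on coordinates $2,\dots,k$. Comparing second coordinates gives $\frac34\gamma'\le\frac54\gamma$. Its first coordinates differ from the original ones by $\gamma\omega_{j,m}/\Lambda$ and have magnitude at most $\frac54\gamma'$. Hence $\|\omega\|_\infty\le4\Lambda$.

Choose $\kappa>0$, with $1/\kappa$ moderate, so that for $\|\omega\|_\infty\le4\Lambda$ all terms containing $\kappa$ in (5) are small compared with the nonzero coordinates of $p_R$ and $p_*$. On a linear example, the active set is then exactly $R$. On a clause example, units 2 and 3 are active and units $4,\dots,k$ are inactive. In all these cases $|g_j\cdot x|$ is at least a constant times $\gamma$. Only unit 1 on a clause example is undetermined, and it satisfies

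$$g_1\cdot x/\gamma=\kappa\,\omega_{1,m}+O(\eta).\tag{6}$$

If $\Psi(\omega)\ge0$ is the constraint represented by a linear or clause example, it follows that

$$f_\theta(x)/\gamma=\kappa\,(\Psi(\omega)+\delta/4)+O(\eta).\tag{7}$$

Take $\eta$ much smaller than $\kappa\delta$. Since $\theta\in\Omega$, every constraint has $\Psi(\omega)\ge-\delta/2$. Every rounding is therefore $E(\hat z)$ for a feasible $\hat z$. These points $\hat z$ are the roundings of $\theta$ in Lemma 3.

In particular $\|\omega\|_\infty\le\|E(\hat z)\|_\infty+\frac18$. By (5) and the choice of $\Lambda$,

$$\text{every guard has margin at least }\eta_1\gamma.\tag{8}$$

To define $\theta^\circ$, take $a_j=o_j$, let the first $k$ coordinates of $g_j$ be exactly $\gamma e_j$, and set $\omega=E(z^\circ)$. Equations (5) and (7) then hold without error terms, and (8) holds as before. All margins are positive. Choose $\gamma$ large enough to make them at least 1.

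### C.3 Proof of Lemma 3

*Part (1).* Given $\theta\in\Omega$, select in each constraint (N5) a literal of value at least $-\delta/2$. Requiring these literals to be nonnegative defines a convex subset $Q$ of the feasible set. At all parameters near $\theta$ they have value at least $-\delta$, so by (4) all roundings of those parameters lie in $Q$. The component containing the roundings is thus locally constant on $\Omega$.

*Parts (3) and (4).* For (3), use the input that the formula for linear examples assigns to the inequality $\omega_{23,m}\ge0$. Then apply (7) and $|\omega_{23,m}-\hat z_m|\le\frac14$. For (4), use (6) and $\hat\omega_{1,m}=\ell'(\hat z)-\ell(\hat z)$.

*Part (2).* Let $\theta$ be a $\frac14$-KKT point, and abbreviate the vectors in (2) to $h_i$. The frame examples have margins $O(\eta\gamma)$, and all margins are at least 1. Hence

$$1/\gamma=O(\eta).\tag{9}$$

We first show that the single weight $w_{2,0}$ carries a constant fraction of $\|\theta\|$. For any signs $r_j$, the vector $(r_ja_j,-r_jw_j)_j$ has norm $\|\theta\|$ and is orthogonal to every $h_i$. Testing (2) against it gives $\sum_j|a_j^2-\|w_j\|^2|\le\frac14\|\theta\|^2$, and so

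$$\tfrac34\|\theta\|^2\le2\sum_j\min(a_j^2,\|w_j\|^2).\tag{10}$$

For small $\eta$, we have $\gamma/2\le\|g_j\|\le2\gamma$ when $j\ne2$. Also $9k\gamma\le g_{2,0}\le4\Lambda\gamma$, and the rest of $g_2$ has norm at most $2\gamma$. Thus $\sum_{j\ne2}\|g_j\|\le\|g_2\|/4\le\|\theta\|^2/8$. Each minimum in (10) is at most $\|g_j\|$, so (10) yields $\|w_2\|\ge\|\theta\|/2$. Since $a_2>0$, the vector $w_2$ is a positive multiple of $g_2$. Therefore

$$w_{2,0}\ge0.45\,\|\theta\|.\tag{11}$$

Equation (10) also gives $\|\theta\|^2=O(\Lambda\gamma)$. As $|a_j|\ge\|g_j\|/\|\theta\|$, all ratios $|a_2/a_j|$ are $O(\Lambda)$.

Now suppose a rounding $\hat z$ is not stationary. There is a direction $d$ with moderate entries such that $c\cdot d=1$ and $\nabla\ell\cdot d\ge0$ for every binding literal. Let $D$ be its image under the linear part of $E$. Then $D_{2,0}=-1$, and $D_{j,0}=0$ for $j\ne2$.

Define a parameter direction $\Delta$ that changes only the input weights indexed by $M$:

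$$\Delta_{j,0}=\frac{a_2}{a_j}D_{j,0},\qquad\Delta_{j,m}=\eta\,\frac{a_2}{a_j}D_{j,m}\quad(m\ne0).$$

Its entry at $w_{2,0}$ is $-1$. For small $\eta$, its other entries have total norm at most $0.1$. By (11),

$$\|\Delta\|\le1.1,\qquad\langle\theta,\Delta\rangle\le-0.35\,\|\theta\|.\tag{12}$$

For an example $X(\xi,\varphi)$ with slopes $s$,

$$\langle h_i,\Delta\rangle=y_ia_2\sum_js_j\,\varphi\cdot D_j.$$

We claim that this is nonnegative whenever $\lambda_i>0$.

- A frame example has $\varphi=0$.
- A guard has $\lambda_i=0$, by (8) and (9).
- On a linear example, (9) and $|a_j|\le\|\theta\|$ force $s=\mathbf 1_R$. Moreover $\varphi\cdot D_R=0$, because $D$ preserves (N1)–(N4).
- On a clause example, only $s_1$ is undetermined, and the inner product is
$$a_2\kappa\big((1-s_1)\nabla\ell\cdot d+s_1\nabla\ell'\cdot d\big).$$
If $\lambda_i>0$, the margin is at most $\frac54$. By (7) and (9), $-\delta/2\le\max(\omega_{23,m},\omega_{123,m})\le\delta$, so the clause has value zero at $\hat z$. If $s_1>0$, admissibility, (6) and (9) give $\omega_{1,m}\ge-\delta/2$. Then $\omega_{123,m}\ge-\delta$, so $\ell'$ is binding by (4). Likewise $s_1<1$ gives $\omega_{1,m}\le\delta/2$ and $\omega_{23,m}\ge-\delta$, so $\ell$ is binding. Both terms are nonnegative.

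The claim and (12) give $\langle\theta-\sum_i\lambda_ih_i,\Delta\rangle\le-0.35\|\theta\|$. By (2), this inner product has magnitude at most $0.275\|\theta\|$, a contradiction. ■

## D PLS-Completeness

**Proof (of Theorem 4):** *Hardness.* Apply Theorem 1 and Lemma 3 to an SP. Every rounding of a $\frac14$-KKT point $\theta$ is stationary, so one of its registers holds a sink, with all entries of magnitude at least $\frac12$. The same register of $z(\theta)$ has the same signs. Testing both registers recovers a sink, and Fact 8 completes the reduction.

*Membership.* Choose an integer $B\ge2$ of polynomial bit size that exceeds $3\|\theta^\circ\|$, every $\|x_i\|$, $1/\epsilon$, and the number of parameters. Put $\rho=B^{-20}$. The solutions of our local search problem are the feasible points of norm at most $B$ on the grid of mesh $\rho^2$. The cost is $\|\theta\|^2$, which is an integer multiple of $\rho^4$. Rounding $2\theta^\circ$ gives an initial solution.

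Since $|f_\theta(x)|\le\|\theta\|^2\|x\|/2$, every solution has $\|\theta\|^2\ge1/B$.

Let $K$ be the cone of sums $\sum_i\lambda_ih_i^{s^{(i)}}(\theta)$ allowed in (2). In the variables $\lambda_i$ and $\lambda_is^{(i)}_j$, it is a linear image of a polyhedral cone of polynomial description size. The projection $\pi$ of $\theta$ onto $K$ can thus be computed exactly in polynomial time by convex quadratic programming [12]. Set $d=\pi-\theta$. If $\|d\|\le\epsilon\|\theta\|$, then $\theta$ is an $\epsilon$-KKT point, and we give it no neighbor.

Otherwise, the properties of projection onto a cone give $\|d\|\le\|\theta\|$, $\langle\theta,d\rangle=-\|d\|^2$, and $\langle h,d\rangle\ge0$ for all $h\in K$. Hence

$$\|\theta+\rho d\|^2\le\|\theta\|^2-\rho B^{-3}.$$

Along this step, each margin and each quantity $\|\theta\|\,w_j\cdot x_i$ (with $\|\theta\|$ held fixed) changes by at most $\rho B^3\le\epsilon$. Margins above $1+\epsilon$ therefore stay above 1, and every activation pattern encountered is admissible at $\theta$.

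For any other example, the derivative of $q_i(\theta+rd)$ is $\langle h_i^s(\theta+rd),d\rangle$ for almost every $r\in[0,\rho]$, where $s$ is the current pattern. The map $h_i^s$ is linear with operator norm at most $B$, and $h_i^s(\theta)\in K$. This derivative is thus at least $-\rho B^3$, and $q_i(\theta+\rho d)\ge1-\rho^2B^3$.

Multiply $\theta+\rho d$ by $1+\rho^2B^5$ and round to the grid. After scaling, all margins are at least $1+\rho^2B^5$. Rounding changes them by at most $2\rho^2B^3$, so the result is feasible. The two operations add at most $10\rho^2B^7<\rho B^{-3}$ to the squared norm. We take this cheaper solution as the only neighbor of $\theta$. Every local optimum is then an $\epsilon$-KKT point. ■

## E Proofs for Section 3.1 (Gradient Flow)

**Proof (of Theorem 6):** Take a polynomial-space machine for the language that halts within $T=2^{\mathrm{poly}}$ steps and then remains in its final configuration. Let one bit of the configuration be $+1$ exactly when the machine has accepted. Form an SP whose states are pairs of a level and a configuration. A state is valid when its level is at most $T$, and $S$ increments the level and performs one step. Let $v^\circ$ hold the initial configuration. Its sink $v$, and also $S(v)$, record the answer in the designated bit.

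Apply Theorem 1 and Lemma 3, and scale $\theta^\circ$ so that $L(\theta^\circ)<1$. Let $x^*$ be the input of Lemma 3(3) for the designated coordinate of $\alpha$.

By Fact 5 the loss stays below 1, so the flow stays in $\Omega$. A limiting direction $\bar\theta$ is a positive multiple of a KKT point $\theta^*$. By the sum rule for Clarke subgradients [4], $\theta^*$ satisfies (2). Since $\Omega$ is an open cone, $\theta^*$ lies in the component of $\theta^\circ$.

Lemma 3(1) and (2) show that a rounding of $\theta^*$ is stationary and lies in the component of $z^\circ$. By Theorem 1, its register $\alpha$ holds $v$ or equals $S(v)$. Lemma 3(3) now shows that the sign of $f_{\bar\theta}(x^*)$ is the answer. ■

**Proof (of Theorem 7):** Take the SP whose state is its level, written with $n$ bits. The valid levels are $0,\dots,2^n-2$, and $S$ adds one. Apply Theorem 1 and Lemma 3.

Along the path, the clock coordinate of $z(\theta)$ moves continuously from 0 to at least $2^n-\frac98$. For each even $t\le2^n-2$, consider the first time it equals $t+\frac12$. By Lemma 9, every rounding at that time projects into the cell of level $t$, so $\alpha$ holds $t$. The coordinate $\alpha_i$ of the second least significant bit therefore has magnitude at least $\frac12$ and alternates in sign over these $2^{n-1}$ times.

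The CP contains the clause $\max(\alpha_i-\frac12-u_\alpha,\ -\alpha_i-\frac12-u_\alpha)\ge0$, for which $\ell'-\ell=-2\alpha_i$. By Lemma 3(4), the activation of unit 1 on the corresponding example alternates as well. ■
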